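\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{Delay times of sequential tests based on $U$-statistics: exact conditions and exact rates for conditional normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
A sequential change point test compares incoming observations with a historic data set and stops when a monitoring statistic crosses a critical curve. For tests based on $U$-statistics, Kirch and Stoehr showed that the delay time is asymptotically normal given two linear statistics of the historic data. They treated a linear critical curve, assumed the monitoring data to be independent of these statistics, and conjectured that independence can be relaxed. We prove the conjecture for the whole usual family of critical curves and for arbitrary change points, under conditions on the change and the threshold that are necessary as well as sufficient. We then bound the error of the conditional normal approximation in finite samples. For independent observations our upper and lower bounds agree up to a constant factor, uniformly in the change point, the magnitude of the change and the threshold. For geometrically mixing time series the same is true for small changes, and the upper bound holds in general with a logarithmic factor. For small changes we also find the leading error term.
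\end{abstract}

\section{Introduction}
In the monitoring framework of \cite{Chu}, a stationary historic data set $X_1,\dots,X_m$ is available, and each new observation is followed by a test for a structural break. The quality of such a test depends on how long it takes to react. The first limit theorem for this time is due to \cite{AH}; Page's detector and ARMA models were treated in \cite{Fremdt,ADFS}. These papers consider changes that occur after $o(m)$ monitoring steps.

Kirch and Stoehr \cite{KS} were able to treat later changes by conditioning on the historic data. More recently, \cite{BHT1} obtained unconditional limit laws for degenerate $U$-statistics of independent data, with a change point that is bounded or proportional to $m$. Bounds on the order of the delay for dependent data are given in \cite{BHT2}. To our knowledge, Theorem~2 of \cite{KS} is still the most general conditional result, and neither a converse nor a rate of convergence is available.

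Let $\{Y_i\}$ and $\{Z_{i,m}\}$ be stationary time series, the first with a law that does not depend on $m$. We observe
\[
X_i=X_{i,m}=Y_i\,1_{\{i\le m+k^*\}}+Z_{i,m}\,1_{\{i>m+k^*\}},\qquad i\ge1,
\]
where $k^*=k_m^*\ge1$ is arbitrary. The monitoring statistic of \cite{KS0} is
\[
\Gamma(m,k)=\sum_{j=1}^k\hat h(X_{m+j}),\qquad \hat h(t)=\frac1m\sum_{i=1}^m h(X_i,t)-\theta .
\]
Here $\theta=\E h(Y,Y_1)$, and $Y$ is a copy of $Y_1$ independent of all observations. The main examples are the \textbf{difference-of-means (DOM) kernel} $h(s,t)=s-t$ and the \textbf{Wilcoxon kernel} $h(s,t)=1_{\{s<t\}}$. For a threshold $c=c_m>0$ and a fixed $0\le\gamma<1/2$, the critical curve of \cite{HHKS} and the delay time are
\[
g(t)=c\,m^{-1/2}(m+t)^{1-\gamma}t^{\gamma},\qquad
\kappa=\kappa_m=\inf\{k>k^*:|\Gamma(m,k)|>g(k)\},
\]
with $\inf\emptyset=\infty$. Thus $\kappa$ is the stopping time of the test unless there has been a false alarm. The magnitude of the change is $\Delta=\Delta_m=\E h(Y,Z_{1,m})-\theta$.

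Theorem~2 of \cite{KS} proves conditional asymptotic normality of $\kappa$ for $\gamma=0$, $k^*=\lfloor\lambda m^\omega\rfloor$ and $\sqrt m|\Delta|/c\to\infty$, with $c\to\infty$ if $\omega\ge1$. The monitoring data must be independent of the conditioning variables. The authors conjecture that weak dependence suffices, and they leave late changes with $\gamma>0$ open. We improve their theorem in three ways.
\begin{itemize}
\item Theorem~\ref{thm:clt} settles both questions. It also shows that conditional asymptotic normality holds \emph{if and only if} $\sqrt m|\Delta|-c\to\infty$ and $c+m/k^*\to\infty$.
\item Theorem~\ref{thm:rate} gives finite-sample upper and lower bounds of the same order for the conditional Kolmogorov distance to the normal law.
\item Theorem~\ref{thm:exp} identifies the leading error term for small changes.
\end{itemize}

The last two results have precursors in renewal theory. For a single random walk with independent, identically distributed increments, rates for maxima and renewal counts go back to \cite{Rogozin,Englund}, and expansions for boundary crossing problems are given in \cite{WK}. In our problem the law of the increments changes at $k^*$, the drift may be arbitrarily close to the slope of the curve, there are two boundaries, and the data may be dependent.

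Section~\ref{sec:stand} introduces the standardizing sequences. The limit theorem is stated in Section~\ref{sec:clt} and the error bounds in Section~\ref{sec:rate}. We draw some consequences in Section~\ref{sec:cons} and describe the method in Section~\ref{sec:ideas}. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Asymptotic delay times}
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and we usually suppress the index $m$. Results of \cite{KS} are numbered as in its arXiv version.

\subsection{Standardizing sequences}\label{sec:stand}
As in \cite{KS}, we use the Hoeffding projections
\begin{align*}
h_1(s)&=\E h(s,Y_1)-\theta,& h_1^*(s)&=\E h(s,Z_{1,m})-\theta-\Delta,\\
h_2(t)&=\E h(Y_1,t)-\theta,& h_2^*(t)&=h_2(t)-\Delta,
\end{align*}
and the historic sums $S=m^{-1/2}\sum_{i\le m}h_1(Y_i)$ and $S^*=m^{-1/2}\sum_{i\le m}h_1^*(Y_i)$. Integrating $\hat h$ against the marginal laws before and after the change gives the drifts
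\[
\mu_0=S/\sqrt m,\qquad \mu_1=\Delta+S^*/\sqrt m .
\]
With the mean path $f(t)=\mu_0\min(t,k^*)+\mu_1(t-k^*)^+$ we decompose
\[
\Gamma(m,k)=f(k)+M_k,\qquad M_k=T_k+R_k,
\]
where
\[
T_k=\sum_{j\le\min(k,k^*)}h_2(X_{m+j})+\sum_{k^*<j\le k}h_2^*(X_{m+j})
\]
and $R_k$ is the Hoeffding remainder. Consider the event
\begin{equation}\label{Omega}
\Omega_m=\bigl\{|\mu_1|>c/\sqrt m,\quad |\mu_0|\le|\mu_1|,\quad k^*|\mu_0|<g(k^*)\bigr\}.
\end{equation}
On $\Omega_m$ the mean path lies between $-g$ and $g$ at time $k^*$ and leaves this region later. We define the time $a>k^*$ at which it leaves, and its net slope $\nu>0$ at that time, by
\[
\sign(\mu_1)f(a)=g(a),\qquad \nu=|\mu_1|-g'(a);
\]
see Lemma~\ref{lem:geo}. For constants $\sigma_0,\sigma_1$ specified below, put
\[
v(t)=\sigma_0^2\min(t,k^*)+\sigma_1^2(t-k^*)^+,\qquad b=\sqrt{v(a)}/\nu .
\]
Outside $\Omega_m$ let $a=b=1$.

\subsection{Asymptotic distribution of the delay times}\label{sec:clt}
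\begin{assumption}\label{A1}
$\Delta=O(1)$ and $\liminf_{m\to\infty}c>0$.
\end{assumption}

\begin{assumption}\label{A2}
There are $\sigma_0,\sigma_1$, possibly depending on $m$ but bounded away from $0$ and $\infty$, such that the following holds for all integer sequences $l\to\infty$ and $n\to\infty$ with $k^*<n\le(m+k^*)^2$.
\begin{itemize}
\item[(a)] $S=O_P(1)$, $S^*=O_P(1)$, and
\begin{itemize}
\item[(i)] $T_n/\sqrt{v(n)}\stackrel{D}{\to}N(0,1)$,
\item[(ii)] $\max_{k^*<k\le n}|R_k|=o_P(\sqrt n)$,
\item[(iii)] $\max_{k\le l}\bigl|\sum_{j=1}^k h_2^*(Z_{j,m})\bigr|=O_P(\sqrt l)$,
\item[(iv)] $\max_{k^*<k\le n}(n/k)^\gamma|M_k|=O_P(\sqrt n)$.
\end{itemize}
\item[(b)] $\sup_{k\ge n}|M_k|/k=O_P(n^{-1/2})$. Moreover, $\liminf P(S\in I)>0$ and $\liminf P(S^*\in I)>0$ for every interval $I$ of positive length.
\end{itemize}
\end{assumption}

Part (b) is needed only for the converse. Proposition~\ref{prop:mix} verifies both parts for mixing time series. The next assumption replaces independence and requires no mixing rate.

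\begin{assumption}\label{A3}
$S$ and $S^*$ are measurable with respect to a $\sigma$-field $\cH_m$, and the coefficients
\[
\alpha_m(q)=\sup\bigl\{|P(A\cap A')-P(A)P(A')|:A\in\cH_m,\ A'\in\sigma(X_{m+j}:j>q)\bigr\}
\]
satisfy $\lim_{q\to\infty}\limsup_{m\to\infty}\alpha_m(q)=0$.
\end{assumption}

We write $P^*$ and $\E^*$ for probability and expectation given $\cH_m$.

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{A1}, \ref{A2}(a) and \ref{A3} hold.
\begin{itemize}
\item[a)] If
\begin{equation}\label{iff}
\sqrt m\,|\Delta|-c\to\infty\qquad\text{and}\qquad c+m/k^*\to\infty,
\end{equation}
then $P(\Omega_m)\to1$ and
\begin{equation}\label{clt}
\sup_x\bigl|P^*(\kappa\le a+bx)-\Phi(x)\bigr|\stackrel{P}{\to}0 .
\end{equation}
\item[b)] Let Assumption~\ref{A2}(b) hold as well. If \eqref{clt} is true with any $\cH_m$-measurable $\tilde a\in\mathbb R$ and $\tilde b>0$ in place of $a$ and $b$, then \eqref{iff} holds.
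\end{itemize}
\end{theorem}

\begin{remark}
Part a) contains Theorem~2 of \cite{KS}, under the assumptions used in its proof. Take $\gamma=0$ and $\cH_m=\sigma(S,S^*)$, so that $\alpha_m(q)=0$. Conditions (ii) and (iii) are the maximal bounds used there, and (iv) follows from (i)--(iii) when $\gamma=0$. Our proof of a) uses (i) for only one sequence. In their setting this sequence satisfies $n\sim k^*+c\sqrt m/|\Delta|$, so (i) is the central limit theorem on which their proof rests. With probability tending to one $a$ equals their $a_m$, and $b/(\sigma_\infty b_m)\to1$ in probability.

Condition \eqref{iff} also allows $\sqrt m|\Delta|/c\to1$. In that case $\nu$ is of smaller order than $|\Delta|$, and the scaling of \cite{KS} is no longer correct.
\end{remark}

From now on, except in the proof of Theorem~\ref{thm:clt}, we take $\cH_m=\sigma(X_1,\dots,X_m)$ and suppose that
\begin{equation}\label{env}
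|h(s,t)-h(s,t')|+|h(t,s)-h(t',s)|\le H(t)+H(t')\qquad\text{for all }s,t,t'.
\end{equation}
One can take $H=1$ for the Wilcoxon kernel and $H(t)=2|t|$ for the DOM kernel. Let $\beta(q)$ bound the absolute regularity coefficients at lag $q$ of $\{Y_i\}$, $\{Z_{i,m}\}$ and $\{X_{i,m}\}$, uniformly in $m$. For a mean change $Z_{i,m}=Y_i+d_m$ one can take the coefficients of $\{Y_i\}$.

\begin{proposition}\label{prop:mix}
Let $\sup_{i,m}\E H(X_i)^p<\infty$ and $\beta(q)=O(q^{-\varsigma})$ for some $p>2$ and $\varsigma>p/(p-2)$. Let $\sigma_0^2$ and $\sigma_1^2$ be the long-run variances of $\{h_2(Y_j)\}$ and $\{h_2^*(Z_{j,m})\}$. Suppose that these, and the long-run variances of $\{h_1(Y_j)\}$ and $\{h_1^*(Y_j)\}$, are bounded away from zero. Then Assumptions~\ref{A2} and \ref{A3} hold for every $0\le\gamma<1/2$ and every sequence $k^*$.
\end{proposition}

\subsection{Accuracy of the normal approximation}\label{sec:rate}
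\begin{assumption}\label{A4}
For a constant $K\ge1$ we have $c\ge1/K$, and one of the following holds.
\begin{itemize}
\item[(I)] The observations are independent and $\E H(X_i)^3\le K$ for all $i$. In this case put $\rho=1$.
\item[(M)] $\beta(q)\le Ke^{-q/K}$ and $\E e^{H(X_i)/K}\le K$ for all $q$ and $i$. In this case put $\rho=\log^5(2+a)$.
\end{itemize}
\end{assumption}

Let $\hat\sigma_0^2$ and $\hat\sigma_1^2$ be the long-run variances of $\{\hat h(Y_j)\}$ and $\{\hat h(Z_{j,m})\}$, computed with $\hat h$ regarded as a fixed function. In case (I) these are ordinary variances. Define $\hat v$ and $\hat b$ like $v$ and $b$, with $\hat\sigma_i$ in place of $\sigma_i$. We work on the event
\[
\Omega_m^K=\Omega_m\cap\{|\mu_1|\le K,\ \min(\hat\sigma_0,\hat\sigma_1)\ge1/K\}\cap\Omega_m'.
\]
In case (I), $\Omega_m'$ is the whole space. In case (M), it is an event in $\cH_m$ of probability at least $1-Cm^{-2}$, defined in \eqref{Omegaprime}. The error of the normal approximation is
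\[
d=\sup_x\bigl|P^*(\kappa\le a+\hat bx)-\Phi(x)\bigr| .
\]
It is governed by the two quantities
\[
\eps=\frac1{\nu\sqrt a},\qquad z=\frac{g(k^*)-k^*|\mu_0|}{\hat\sigma_0\sqrt{k^*}} .
\]
The first has the order of the coefficient of variation $\hat b/a$. The second is the standardized distance of the mean path from the nearer boundary at the time of the change.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{A4} hold. There is a constant $C$, depending only on $K$ and $\gamma$, such that the following holds almost surely on $\Omega_m^K$, for all $m$, $k^*$, $\Delta$ and $c$.
\begin{itemize}
\item[a)] $d\le C\bigl\{(1+\rho|\mu_1|)\,\eps+\Phi(-z)\bigr\}$.
\item[b)] In case (I), and in case (M) whenever $\rho|\mu_1|\le1/C$,
\[
C^{-1}\min\{1,\eps+\Phi(-z)\}\le d\le C\min\{1,\eps+\Phi(-z)\}.
\]
\end{itemize}
\end{theorem}

For the Wilcoxon kernel the observations need no moments. For small changes the leading term of the error can be computed.

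\begin{theorem}\label{thm:exp}
Let Assumption~\ref{A4} hold with a fixed $K$. Consider any sequence of models and historic data sets in $\Omega_m^K$ along which $\eps\to0$, $\rho|\mu_1|\to0$ and $\Phi(-z)=o(\eps)$. Then, uniformly in $x$,
\[
P^*(\kappa\le a+\hat bx)=\Phi(x)+\frac{\varphi(x)}{2\nu\sqrt{\hat v(a)}}
\left\{\hat\sigma_1^2(1-x^2)-\frac{g''(a)\hat v(a)}{\nu}\,x^2\right\}+o(\eps).
\]
In particular, $d\sim\hat\sigma_1^2/\bigl(\nu\sqrt{8\pi\hat v(a)}\bigr)$ if $\gamma=0$.
\end{theorem}

\begin{remark}
For $\gamma=0$ the correction has the form of the skewness term of an inverse Gaussian law. No other choice of centering and scaling reduces the error to $o(\eps)$. To see this, apply $\Phi^{-1}$ to the expansion at $x=-1,0,1$. The second difference of the three values has exact order $\eps$, whereas it is zero for every normal law.
\end{remark}

\subsection{Consequences for early and late changes}\label{sec:cons}
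Corollary~3 of \cite{KS} gives almost sure convergence only for a modified delay time, in which $R_k$ is deleted from the statistic. Theorem~\ref{thm:rate} gives it for $\kappa$ itself.

\begin{corollary}\label{cor:as}
Let Assumptions~\ref{A1} and \ref{A4} hold with a fixed $K$, and let $\sigma_0,\sigma_1$ from Proposition~\ref{prop:mix} be bounded away from zero. Suppose that $\sqrt m|\Delta|/c\to\infty$ and $c+m/k^*\to\infty$, and that almost surely
\[
|S|+|S^*|=o(\sqrt m|\Delta|),\qquad \limsup_{m\to\infty}k^*|\mu_0|/g(k^*)<1 .
\]
Then the convergence in \eqref{clt} is almost sure.
\end{corollary}

\begin{remark}
Consider case (I) with a fixed alternative, $\Delta\ne0$, $\sigma_0,\sigma_1>0$, $\gamma=0$ and $k^*=\lfloor\lambda m^\omega\rfloor$. The simulations of \cite{KS} use a constant threshold for $\omega<1$ and $c=\sigma_0\sqrt{2\log\log m}$ for $\omega\ge1$. For these choices, in probability,
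\[
\nu\sim|\Delta|,\qquad a\sim k^*+c\sqrt m/|\Delta|,\qquad z\sim c(m+k^*)/(\sigma_0\sqrt{mk^*}).
\]
By Theorem~\ref{thm:rate}, with probability tending to one, $d$ has exact order $m^{-\max(1/4,\,\omega/2)}$ if $\omega\ne1$. For linear changes, however,
\[
d=(\log m)^{-(1+\lambda)^2/\lambda+o_P(1)} .
\]
\end{remark}

\begin{remark}
A test of fixed level has a constant threshold, so \eqref{iff} fails for late changes. Theorem~\ref{thm:rate} still applies to individual historic data sets. Suppose that $|S|+y\le c\le|\sqrt m\Delta+S^*|-y$ for some $y>0$, which implies \eqref{Omega}. Then $\nu\ge y/(2\sqrt m)$ by Lemma~\ref{lem:geo}~b), and $z\ge y\sqrt{k^*/m}/\hat\sigma_0$. In case (I) we therefore have $d\le Cy^{-1}\sqrt{m/k^*}$ on $\Omega_m^K$. For such data the delay after a superlinear change is approximately normal, even if $\Delta$ is only of order $m^{-1/2}$.
\end{remark}

\subsection{Main proof ideas}\label{sec:ideas}
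The proofs in \cite{AH,KS} compare the event $\{\kappa\le n\}$ with the event that the statistic is beyond the curve at time $n$. We start from the same comparison. The difference comes from paths that cross the curve and then return.

The probability of a return can be bounded by a weighted sum of increments of the unknown distribution function of the crossing time. After a shift of order $\nu^{-2}$ the weights sum to at most $1/2$. The unknown error can then be absorbed into the left-hand side, which gives the sharp upper bound. Evaluating the return probability over the last $O(\nu^{-2})$ steps gives both the lower bound and the expansion.

For Theorem~\ref{thm:clt} we show that $a$ and $\kappa$ are asymptotically equivalent to the same deterministic sequence. Anscombe's argument \cite{Anscombe} then reduces the problem to a sum with a deterministic number of terms, on which conditioning has no asymptotic effect.

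\section{Conclusions}\label{sec:concl}
Conditional normality of the delay time does not require independence, a linear critical curve, or a change point that is a power of $m$. It is characterized by \eqref{iff}. For independent data the error of the normal approximation has exact order $\eps+\Phi(-z)$. For mixing data we obtain the exact order when the change is small. We have not shown that the logarithmic factor in Theorem~\ref{thm:rate}~a) is needed for larger changes. The boundary case $\gamma=1/2$ and Page-type detectors are not covered.

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of Section~\ref{sec:stand}}
Put $\psi=f-g$ and
\[
\chi(t)=g(t)-tg'(t)=(1-\gamma)\,c\sqrt m\,\Bigl(\frac t{m+t}\Bigr)^\gamma .
\]
The function $\chi$ is nondecreasing and $\chi(t)t^{-\gamma}$ is nonincreasing. Hence
\begin{equation}\label{curv}
0\le-g''(t)=\chi'(t)/t\le\gamma\chi(t)/t^2 .
\end{equation}
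Also, $g'(t)$ decreases to $c/\sqrt m$ as $t\to\infty$.

\begin{lemma}\label{lem:geo}
Let $\mu_0$ and $\mu_1>0$ satisfy the inequalities in \eqref{Omega}. Then $\psi$ has exactly one zero $a$ in $(k^*,\infty)$, and $0<\nu\le\mu_1$. Moreover:
\begin{itemize}
\item[a)] For $t\ge k^*$ we have $\psi(t)=\nu(t-a)\vartheta(t)$, where $\vartheta(t)$ lies between $1$ and $(t/a)^\gamma$.
\item[b)] For $t\ge a/2$ we have $\nu/2\le\mu_1-g'(t)\le2\nu$ and $|g''(t)|\le2\nu/a$. In particular, $2\nu\ge\mu_1-c/\sqrt m$.
\item[c)] If $\mu_1\sqrt{k^*}\le\nu\sqrt a/8$, then $g(k^*)-k^*|\mu_0|\ge\nu\sqrt{ak^*}/4$, and $g(t)+f(t)\ge\nu a(t/a)^\gamma/8$ for $k^*\le t\le2a$.
\item[d)] If $\sqrt m\mu_1-c\to\infty$ and $\liminf c>0$, then $\nu\sqrt a\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
On $[k^*,\infty)$ the function $\psi$ is convex, starts below zero and tends to infinity. This gives the first assertions.

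a) Let $\tilde\chi=\chi+(\mu_1-\mu_0)k^*\ge\chi$. Then $(\psi(t)/t)'=\tilde\chi(t)/t^2$ and $\tilde\chi(a)=\nu a$. The ratio $\tilde\chi(s)/\tilde\chi(a)$ lies between $1$ and $(s/a)^\gamma$. Now compare
\[
\psi(t)=t\int_a^t\tilde\chi(s)s^{-2}\,ds\qquad\text{with}\qquad \nu(t-a)=t\int_a^t\tilde\chi(a)s^{-2}\,ds .
\]

b) We have just seen that $\chi(a)\le\nu a$. By \eqref{curv}, $|g''(t)|\le\gamma\nu a\,t^{-2}\max\{1,(t/a)^\gamma\}$. This is at most $2\nu/a$ for $t\ge a/2$. Its integral is $\gamma\nu$ over $[a/2,a]$ and $\gamma\nu/(1-\gamma)$ over $[a,\infty)$. The last assertion follows by letting $t\to\infty$.

c) Since $\nu\le\mu_1$, we have $k^*\le a/64$. For $k^*\le t\le a/2$, part a) gives $g(t)-f(t)\ge\nu a(t/a)^\gamma/2$. On the other hand,
\[
f(t)\ge-\mu_1k^*\ge-\nu\sqrt{ak^*}/8\ge-\nu a(t/a)^\gamma/8 .
\]
So $g(t)-|f(t)|\ge\nu a(t/a)^\gamma/4$ on $[k^*,a/2]$. Taking $t=k^*$ proves the first claim. The second follows because $g+f$ increases on $[k^*,\infty)$ and $4^{-\gamma}\ge1/2$.

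d) Put $y=a/m$. By b) and $\nu a\ge\chi(a)$,
\[
2\nu\sqrt a\ge\max\bigl\{(\sqrt m\mu_1-c)\sqrt y,\ c\,y^{\gamma-1/2}(1+y)^{-\gamma}\bigr\}.
\]
The second term diverges along subsequences with $y\to0$. The first diverges along subsequences with $y$ bounded away from zero.
\end{proof}

\subsection{Proofs of Section~\ref{sec:clt}}
Replacing $h$ by $-h$ if necessary, we assume $\Delta\ge0$. We first show that, for $n$ as in Assumption~\ref{A2},
\begin{equation}\label{cclt}
\sup_x\bigl|P^*(T_n\le x\sqrt{v(n)})-\Phi(x)\bigr|\stackrel P\to0 .
\end{equation}
Fix $x$ and $q$. Condition (iii) with $l=\lceil\sqrt n\rceil$, together with the fixed law of $h_2(Y_j)$, gives $T_q=o_P(\sqrt n)$. By (i), the events $\{T_n\le x\sqrt{v(n)}\}$ and $A=\{T_n-T_q\le x\sqrt{v(n)}\}$ therefore differ by a set of probability $o(1)$. Moreover, $\E|P^*(A)-P(A)|\le2\alpha_m(q)$. Letting $m\to\infty$ and then $q\to\infty$ gives convergence for each $x$. Monotonicity and the continuity of $\Phi$ make it uniform.

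By Markov's inequality, \eqref{cclt} remains true if a term $o_P(\sqrt n)$ is added to $T_n$. In particular it holds for $M_n$.

\begin{proof}[Proof of Theorem~\ref{thm:clt} a)]
The second condition in \eqref{iff} gives
\begin{equation}\label{gk}
\frac{\sqrt m\,g(k^*)}{k^*}=c\Bigl(1+\frac m{k^*}\Bigr)^{1-\gamma}\to\infty,\qquad
\frac{g(k^*)}{\sqrt{k^*}}\ge c\max\Bigl\{1,\Bigl(\frac m{k^*}\Bigr)^{1/2-\gamma}\Bigr\}\to\infty .
\end{equation}
Thus $k^*|\mu_0|=o_P(g(k^*))$. Together with the first condition this yields $P(\Omega_m,\ \mu_1>0)\to1$.

Let $\bar\psi,\bar a,\bar\nu$ be the deterministic quantities of Lemma~\ref{lem:geo} for the drifts $(0,\Delta)$. By parts b) and d), $\sqrt m\bar\nu\to\infty$ and $\bar\nu\sqrt{\bar a}\to\infty$. Since $\bar\nu=O(1)$, also $\bar a\to\infty$. From $\Delta(\bar a-k^*)=g(\bar a)\le c(m+\bar a)/\sqrt m$ we get $\bar a=o(\sqrt m(m+k^*))$. Hence Assumption~\ref{A2} applies up to time $2\bar a$, and
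\[
\sup_{k^*\le t\le2\bar a}\Bigl(\frac{\bar a}t\Bigr)^\gamma|\psi(t)-\bar\psi(t)|+\max_{k^*<k\le2\bar a}\Bigl(\frac{\bar a}k\Bigr)^\gamma|M_k|
=O_P\Bigl(\frac{\bar a}{\sqrt m}+\sqrt{\bar a}\Bigr)=o_P(\bar\nu\bar a).
\]
Fix $0<y<1$. By Lemma~\ref{lem:geo}~a), with probability tending to one, $\psi$ and $M_k+\psi(k)$ have the sign of $\bar\psi$ at all points of $(k^*,2\bar a]$ at distance at least $y\bar a$ from $\bar a$. Consequently both $a$ and the first crossing of the upper curve after $k^*$ equal $\bar a(1+o_P(1))$.

Next we show that $\max_{k^*<k\le2\bar a}|M_k|/g(k)=o_P(1)$. If $k^*\ge\bar a/2$, this follows from (iv) and \eqref{gk}. Otherwise $g(t)\ge-\bar\psi(t)\ge\bar\nu\bar a(t/\bar a)^\gamma/2$ on $[k^*,\bar a/2]$. By monotonicity $g(t)\ge\bar\nu\bar a(t/\bar a)^\gamma/4$ on $[k^*,2\bar a]$, and (iv) applies again.

Since $f\ge-k^*|\mu_0|$, with probability tending to one the lower curve is not crossed in $(k^*,2\bar a]$. Since $\mu_1=O_P(1)$ and $g(k^*)\to\infty$, we also have $\Gamma(m,k^*+1)=o_P(g(k^*+1))$. Hence $\kappa/\bar a\to1$ in probability, and with probability tending to one
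\[
\kappa>k^*+1,\qquad -M_\kappa<\psi(\kappa)\le\psi(\kappa-1)+\mu_1\le-M_{\kappa-1}+\mu_1 .
\]

Let $n=\lceil\bar a\rceil$, and choose $l\to\infty$ with $l=o(n)$ and $P(|\kappa-n|<l)\to1$. By stationarity and (iii), the oscillation of $T_k$ over $\max(k^*,n-l)\le k\le n+l$ is $O_P(\sqrt l)$. With (ii) it follows that $\psi(\kappa)=-T_n+o_P(\sqrt n)$. Lemma~\ref{lem:geo}~a) gives $\psi(\kappa)=\nu(\kappa-a)(1+o_P(1))$, and $v(a)/v(n)\to1$ in probability. Therefore
\[
(\kappa-a)/b=-T_n/\sqrt{v(n)}+o_P(1),
\]
and \eqref{cclt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt} b)]
The hypothesis implies $P(\kappa=k^*+1)\to0$ and $P(\kappa=\infty)\to0$. As $\kappa>0$, it also implies $\tilde a/\tilde b\to\infty$, and hence $\kappa/\tilde a\to1$, in probability. If \eqref{iff} fails, one of the following three cases occurs along a subsequence.

\emph{Case 1: $c$ and $m/k^*$ are bounded.} Then $g(k^*+1)\le C_0k^*/\sqrt m$ for some $C_0$, and $k^*/\sqrt m\to\infty$. On $\{S>2C_0\}$ we therefore have $f(k^*+1)>g(k^*+1)$, outside an event of probability $o(1)$. By \eqref{cclt}, $P^*(M_{k^*+1}>0)\to1/2$ in probability. So $\liminf P(\kappa=k^*+1)>0$, a contradiction.

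\emph{Case 2: $c$ and $\sqrt m\Delta$ are bounded, and $k^*=o(m)$.} Fix $t>0$ and let $n=\lfloor tm\rfloor$. Then $g(n)+|f(n)|=O_P(\sqrt n)$. By \eqref{cclt},
\[
P^*(\kappa\le n)\ge P^*(M_n>g(n)+|f(n)|)
\]
is bounded away from zero in probability. Since $P^*(\kappa\le\tilde a/2)=o_P(1)$, it follows that $P(\tilde a\ge2tm)\to0$. As $t$ is arbitrary, $\kappa=o_P(m)$.

We can thus choose a new sequence $n\to\infty$ with $k^*<n=o(m)$ and $P(\kappa\le n)\to1$. But $g(k)\ge c\sqrt m(k/m)^\gamma$, so (iv) gives
\[
\max_{k^*<k\le n}|\Gamma(m,k)|/g(k)=O_P\bigl((n/m)^{1-\gamma}+(n/m)^{1/2-\gamma}\bigr)=o_P(1),
\]
a contradiction.

\emph{Case 3: $c\to\infty$ and $\sqrt m\Delta\le c+C_0$ for some $C_0>0$.} The event
\[
\{-C_0-2\le S^*\le-C_0-1,\ |S|\le c-1\}
\]
has probability bounded away from zero for large $m$. On it, eventually, $|f(k)|\le(c-1)k/\sqrt m$ for all $k$. Hence $g(k)-|f(k)|\ge\chi(k)+k/\sqrt m$.

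Let $n=\max\{k^*+1,\,m\lfloor\min(c,m)\rfloor\}$. By Assumption~\ref{A2}(b), $\sup_{k\ge n}\sqrt m|M_k|/k=o_P(1)$. If there are integers $k^*<k<n$, then $m\le n\le cm$ and $\chi(k)\ge c\sqrt m\,(k/(2n))^\gamma/2$. In that case (iv) gives $\max_{k^*<k<n}|M_k|/\chi(k)=O_P(c^{-1/2})$. So $\liminf P(\kappa=\infty)>0$, a contradiction.
\end{proof}

For the next proof write $M_k=\sum_{j\le k}\xi_j$. Let $Q_0$ and $Q_1$ be the laws of $Y_1$ and $Z_{1,m}$. The summands of $R_k$ are $\hat r_i(X_{m+j})$, with $i=0$ before and $i=1$ after the change, where
\[
\hat r_0=\hat h-\mu_0-h_2,\qquad \hat r_1=\hat h-\mu_1-h_2^* .
\]
By \eqref{env}, $|\xi_j|\le H(X_{m+j})+C$ for every historic data set. For fixed $t$, the variable $\hat r_i(t)$ is an average of centered functions of $Y_1,\dots,Y_m$, each bounded by $2H(t)+C$.

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
We use three results for rows of centered variables $\zeta_j$ with $\|\zeta_j\|_p\le A$ and mixing coefficients $O(q^{-\varsigma})$. None of them requires stationarity.
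\begin{itemize}
\item $|\E\zeta_i\zeta_j|\le CA^2(1+|i-j|)^{-\varsigma(1-2/p)}$, which is summable \cite[Chapter 1]{Rio}.
\item $\E\max_{k\le n}|\sum_{j\le k}\zeta_j|^2\le CA^2n$ \cite[Theorem 3.1]{Rio}.
\item If $A$ is fixed and $\liminf n^{-1}\Var\sum_{j\le n}\zeta_j>0$, the standardized row sums are asymptotically normal \cite{RioL}.
\end{itemize}
The first gives $\Var T_n=v(n)+o(n)$. Conditions (i) and (iii) and the assertions on $S$ and $S^*$ follow. Assumption~\ref{A3} is immediate.

The first result also gives $\E\hat r_i(t)^2\le C(H(t)+1)^2/m$. With the pointwise bound on $\hat r_i$ we obtain $\E\int|\hat r_i|^p\,dQ_i\le C/m$.

Now fix $q$, omit the first $q$ summands of $M_k$ and $R_k$, and suppose for the moment that $(X_{m+j})_{j>q}$ is independent of $\cH_m$. The maximal inequality, applied given $\cH_m$, yields for all $n$
\[
\E\max_{k\le n}M_k^2\le Cn,\qquad \E\max_{k\le n}R_k^2\le Cnm^{-2/p},
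\]
with $C$ independent of $q$. Summing over dyadic blocks gives
\[
\E\max_{k\le n}(n/k)^{2\gamma}M_k^2\le Cn,\qquad \E\sup_{k\ge n}M_k^2/k^2\le C/n .
\]
The true joint law is within $\beta(q)$ of the product law in total variation. The omitted summands are $O_P(1)$, so they contribute $O_P(n^\gamma)$ in (ii) and (iv), and $O_P(1/n)$ in (b). Letting $m\to\infty$ and then $q\to\infty$ proves the remaining conditions.
\end{proof}

\subsection{Proofs of Section~\ref{sec:rate}}
In this section $C$ denotes constants that depend only on $K$ and $\gamma$. The first lemma is of a standard type. We include a proof by Stein's method with smoothing, in the manner of \cite{RR}, because we need uniform constants without stationarity.

\begin{lemma}\label{lem:stein}
Let $\xi_1,\dots,\xi_n$ be centered, with $\E e^{|\xi_j|/K}\le K$, absolute regularity coefficients at most $Ke^{-q/K}$, and $s^2=\Var\sum\xi_j\ge n/K$. Then
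\[
\sup_x\Bigl|P\Bigl(\sum\xi_j\le xs\Bigr)-\Phi(x)\Bigr|\le C\log^5(2+n)/\sqrt n .
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Let $q=\lceil C_0\log n\rceil$ with $C_0$ large. Truncating at $\pm q$ and recentering changes each $\xi_j$ by at most $n^{-4}$ in $L^2$, so it suffices to treat the truncated variables. Divide them by the standard deviation of their sum and call the results $\zeta_j$. Put
\[
\Sigma=\sum_j\zeta_j,\qquad \bar\zeta_j=\sum_{|i-j|<q}\zeta_i,\qquad V=\sum_j\zeta_j\bar\zeta_j .
\]
Then $|\zeta_j|\le Cq/\sqrt n$ and $|\bar\zeta_j|\le Cq^2/\sqrt n$. By mixing, $|\E V-1|\le1/n$ and $\Var V\le Cq^7/n$. The joint law of $(\zeta_i)_{i\le j-q}$, $\zeta_j$ and $(\zeta_i)_{i\ge j+q}$ is within $2Ke^{-q/K}$ of the product law. Hence $|\E\zeta_jG(\Sigma-\bar\zeta_j)|\le n^{-2}$ whenever $|G|\le2$.

Let $J$ equal $1$ on $(-\infty,x]$, equal $0$ on $[x+A,\infty)$, and be linear in between. The equation $G'(w)-wG(w)=J(w)-\int J\,d\Phi$ has a solution with $|G|,|G'|\le2$ \cite[Lemma 2.4]{CGS}. For $|t|\le A$ it satisfies
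\[
|G'(w+t)-G'(w)|\le|t|\bigl(2+2|w|+A^{-1}1_{\{|w-x|\le2A\}}\bigr).
\]
Moreover,
\[
\E J(\Sigma)-\int J\,d\Phi=\E G'(\Sigma)(1-V)+\sum_j\E\zeta_j\int_{-\bar\zeta_j}^0\{G'(\Sigma)-G'(\Sigma+t)\}\,dt+O(1/n).
\]
Let $D$ be the Kolmogorov distance between the law of $\Sigma$ and $\Phi$. Then $P(|\Sigma-x|\le2A)\le2D+2A$. For every constant $A$ that bounds all $|\bar\zeta_j|$ we obtain
\[
D\le A+C_1q^5n^{-1/2}(1+D/A).
\]
The choice $A=2C_1q^5n^{-1/2}$ gives $D\le3A$.
\end{proof}

We now define $\Omega_m'$ in case (M). Consider the total variation distance between the law of $(X_{m+k+j})_{j>q}$ given $X_1,\dots,X_{m+k}$ and its unconditional law. Let $\beta_k^*(q)$ be its $\E^*$-expectation, so that $\E\beta_k^*(q)\le\beta(q)$. Put
\begin{equation}\label{Omegaprime}
\Omega_m'=\Bigl\{\sum_{k\ge0}\sum_{q\ge1}\frac{e^{q/(2K)}}{(1+k)^2}\Bigl[\beta_k^*(q)+P^*\Bigl(\max_{1\le j\le q}H(X_{m+k+j})>q\Bigr)\Bigr]\le m^2\Bigr\}.
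\end{equation}
The double sum has expectation at most $C$, so $P(\Omega_m')\ge1-Cm^{-2}$.

For the rest of this subsection fix a historic data set in $\Omega_m^K$. By symmetry we take $\mu_1>0$. We drop the hats from $\hat\sigma_i,\hat v,\hat b$ and put
\[
\delta=\rho\mu_1,\qquad \eta=(1+\delta)\eps+\Phi(-z).
\]
We write $\asymp$ if the ratio of two quantities lies in $[1/C,C]$. Since $1/K\le\sigma_i\le C$ and $\nu\le\mu_1\le K$,
\begin{equation}\label{scales}
v(t)\asymp t,\qquad b\asymp\eps a,\qquad 1/b\asymp\nu^2\eps,\qquad \rho/\sqrt a=\rho\nu\eps\le\delta\eps,\qquad a^{-1/2}\le K\eps .
\end{equation}

\begin{lemma}\label{lem:coup}
For each integer $0\le k\le2a$ there is, on an extension of the probability space, a centered process $(W_j^k)_{j\ge0}$ with $W_0^k=0$ and the following properties under $P^*$.
\begin{itemize}
\item[a)] $W^k$ is independent of $M_1,\dots,M_k$, and $P^*(\sup_j|M_{k+j}-M_k-W_j^k|>C\rho)\le Ca^{-3}$.
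\item[b)] $\E^*\max_{j\le l}|W_{i+j}^k-W_i^k|^3\le Cl^{3/2}$ for all $i$ and $l$.
\item[c)] $\sup_x|P^*(W_l^k\le x\sqrt{v(k+l)-v(k)})-\Phi(x)|\le C\rho/\sqrt l$ for $1\le l\le2a$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (I) take $W_j^k=M_{k+j}-M_k$. Then a) is trivial, b) follows from the inequalities of Doob and Rosenthal, and c) is the Berry--Esseen theorem.

In case (M) we use Berbee's coupling \cite{Berbee}. Since $Ka\ge f(a)=g(a)\ge m^{1/2-\gamma}/K$, we can choose $q=\lceil C\log(2+a)\rceil$ such that the square bracket in \eqref{Omegaprime} is at most $a^{-3}$ for all $k\le2a$.

Given $X_1,\dots,X_{m+k}$, couple $(X_{m+k+j})_{j>q}$ maximally with a sequence that has its unconditional law. Complete this sequence by drawing its first $q$ coordinates from their conditional law given the later ones. The result is a copy of $(X_{m+k+j})_{j\ge1}$ that is independent of $X_1,\dots,X_{m+k}$. Form $W^k$ from this copy, using the same $\hat h$ and $\mu_i$. Outside an event of $P^*$-probability $Ca^{-3}$, only the first $q$ increments differ, and each of them is at most $q+C$ in absolute value. This proves a).

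Sums of $l$ consecutive increments have fourth moment at most $Cl^2$ \cite[Theorem 2.1]{Rio}. By \cite[Theorem 1]{Moricz}, a bound of this form extends to the maxima of the partial sums. This gives b). The covariances decay geometrically, so $W_l^k$ has variance $v(k+l)-v(k)+O(1)$. Thus c) is trivial for bounded $l$ and follows from Lemma~\ref{lem:stein} otherwise.
\end{proof}

Taking $k=0$ gives
\begin{equation}\label{BE}
\sup_x\bigl|P^*(M_n\le x\sqrt{v(n)})-\Phi(x)\bigr|\le C\rho/\sqrt n,\qquad 1\le n\le2a .
\end{equation}
In the next three lemmas $\eps\le\eps_0$, where $\eps_0=\eps_0(K,\gamma)$ is sufficiently small. By \eqref{scales}, $a$ is then large. Define
\[
k_0=\max(k^*,\lfloor a/2\rfloor),\qquad \kappa^+=\inf\{k>k_0:M_k+\psi(k)>0\},
\]
and note that $\kappa\le\kappa^+$.

\begin{lemma}\label{lem:one}
\begin{itemize}
\item[a)] $P^*(\kappa^+>3a/2)\le C\eps^3$ and $P^*(\kappa\ne\kappa^+)\le C\{\Phi(-z)+\delta\eps+\eps^{5/4}\}$.
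\item[b)] $P^*(\kappa=k^*+1)\ge\Phi(-z)-C(1+\delta)\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Summing Lemma~\ref{lem:coup}~b) over dyadic blocks gives $\E^*\max_{1\le k\le2a}(a/k)^{3\gamma}|W_k^0|^3\le Ca^{3/2}$. Also $\rho a^\gamma\le C\sqrt a$ and $\nu a=\sqrt a/\eps$. Hence the event
\[
\mathcal E=\{|M_k|\le\nu a(k/a)^\gamma/8\text{ for all }1\le k\le2a\}
\]
has $P^*$-probability at least $1-C\eps^3$. By Lemma~\ref{lem:geo}~a), on $\mathcal E$ there is no upper crossing in $(k^*,a/2]$, and $\kappa^+\le\lceil5a/4\rceil\le3a/2$. For a) it remains to bound the probability of the event $\mathcal L$ that the lower curve is crossed in $(k^*,2a]$.

Suppose first that $\mu_1\sqrt{k^*}\le1/(8\eps)$. Lemma~\ref{lem:geo}~c) gives $\mathcal L\cap\mathcal E=\emptyset$ and $z\ge1/(C\eps)$. Both a) and b) follow.

Now let $\mu_1\sqrt{k^*}>1/(8\eps)$, so that $\rho/\sqrt{k^*}\le8\delta\eps$. Put $D=\sup_{j\ge0}(-W_j^{k^*}-\mu_1j)\ge0$. For $y>0$,
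\[
P^*(D>y)\le\sum_{i\ge0}P^*\Bigl(\max_{j\le2^iy/\mu_1}|W_j^{k^*}|>2^{i-1}y\Bigr)\le C(\mu_1y)^{-3/2}.
\]
Hence $D'=D/(\sigma_0\sqrt{k^*})$ satisfies $\E^*D'\le C\eps$ and $\E^*(D')^{5/4}\le C\eps^{5/4}$. We have $(f+g)(k^*+j)\ge z\sigma_0\sqrt{k^*}+\mu_1j$. Therefore Lemma~\ref{lem:coup}~a) and \eqref{BE} give
\begin{align*}
P^*(\mathcal L)&\le P^*\bigl(M_{k^*}<-z\sigma_0\sqrt{k^*}+D+C\rho\bigr)+Ca^{-3}\\
&\le\E^*\Phi(-z+D')+C\delta\eps .
\end{align*}
Part a) follows from $\Phi(-z+y)\le\Phi(-z)+\varphi(z)y+y^{5/4}$ and $\varphi(z)\eps\le\varphi(z)^2+\eps^2\le C\Phi(-z)+\eps^2$.

For b), let $z'=\{g(k^*+1)-|f(k^*+1)|\}/\sqrt{v(k^*+1)}$. By \eqref{BE}, $P^*(\kappa=k^*+1)\ge\Phi(-z')-C\delta\eps$. By concavity $g(k^*+1)\le(1+1/k^*)g(k^*)$, and $|f(k^*+1)|\ge k^*|\mu_0|-\mu_1$. Thus $z'\le(1+1/k^*)z+C/\sqrt{k^*}$. This gives $\Phi(-z')\ge\Phi(-z)-C/\sqrt{k^*}$ and proves b).
\end{proof}

Write
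\[
F(t)=P^*(\kappa^+\le t),\qquad \Psi(t)=\Phi\Bigl(\frac{t-a}b\Bigr),\qquad x_n=\frac{n-a}b,\qquad u_n=\frac{\psi(n)}{\sqrt{v(n)}} .
\]
For $k_0\le n\le2a$, Lemma~\ref{lem:geo}~a) gives $u_n=r_nx_n$ with $r_n\asymp1$ and $|r_n-1|\le C\eps|x_n|$. Hence
\begin{equation}\label{ux}
|\Phi(u_n)-\Psi(n)|\le C\eps x_n^2\varphi(x_n/C)\le C\eps .
\end{equation}
If $k_0=k^*$, then $u_{k_0}\le-z$. Otherwise $x_{k_0}\le-1/(C\eps)$. In both cases
\begin{equation}\label{left}
\Psi(k_0)\le\Phi(-z)+C\eps x_{k_0}^2\varphi(x_{k_0}/C)+C\eps^2\le C\eta .
\end{equation}
By \eqref{BE} and \eqref{ux},
\begin{equation}\label{marg}
|P^*(M_n+\psi(n)>0)-\Psi(n)|\le C\eta,\qquad k_0<n\le2a .
\end{equation}
The event in \eqref{marg} implies $\kappa^+\le n$. Together with \eqref{left} this shows that
\begin{equation}\label{Flow}
F(n)\ge\Psi(n)-C\eta\qquad\text{for all integers }n\le2a .
\end{equation}
The next lemma bounds the probability of a return.

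\begin{lemma}\label{lem:ret}
There is a constant $C_1$ such that, with $\pi_j=C_1(\nu^2j)^{-3/2}$, for all integers $L\ge C_1\rho/\nu$ and $k_0<n\le2a$,
\[
P^*\bigl(\kappa^+\le n-L,\ M_n+\psi(n)\le0\bigr)\le\pi_L\bigl\{F(n-L)-\Psi(n-L)+C\eta+3L/b\bigr\}+Ca^{-2}.
\]
\end{lemma}

\begin{proof}
Suppose that $\kappa^+=k=n-j$ with $j\ge L$, and that $M_n+\psi(n)\le0$. Then $M_n-M_k<-\nu j/2$ by Lemma~\ref{lem:geo}~b). Outside the exceptional event of Lemma~\ref{lem:coup}~a), this forces $W_j^k<-\nu j/4$. The latter event is independent of $\{\kappa^+=k\}$ and has probability at most $\pi_j$. Apart from a term $Ca^{-2}$, the probability in question is therefore at most
\[
\sum_{j\ge L}\pi_jP^*(\kappa^+=n-j)=\sum_{j\ge L}(\pi_j-\pi_{j+1})\{F(n-L)-F(n-j-1)\}.
\]
By \eqref{Flow}, $F(n-j-1)\ge\Psi(n-L)-(j+1-L)/b-C\eta$. It remains to note that
\[
\sum_{j\ge L}(\pi_j-\pi_{j+1})(j+1-L)=\sum_{j\ge L}\pi_j\le3L\pi_L .\qedhere
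\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate} a)]
We may assume that $\eta$ is small. Let $L=\lceil C_2(1+\delta)/\nu^2\rceil$, with $C_2$ so large that $L\ge C_1\rho/\nu$ and $\pi_L\le1/2$. By \eqref{scales}, $L/b\le C\eta$ and $L\le a/2$. For $k_0<n\le3a/2$, apply \eqref{marg} and Lemma~\ref{lem:ret} at time $n+L$. This gives
\begin{align*}
F(n)&\le P^*(M_{n+L}+\psi(n+L)>0)+P^*(\kappa^+\le n,\ M_{n+L}+\psi(n+L)\le0)\\
&\le\Psi(n)+\pi_L\{F(n)-\Psi(n)\}+C\eta .
\end{align*}
Since $\pi_L\le1/2$, we get $F(n)-\Psi(n)\le C\eta$. The reverse inequality is \eqref{Flow}.

For $n\le k_0$ we have $F(n)=0$, and \eqref{left} applies. For $n>3a/2$, both $F(n)$ and $\Psi(n)$ are at least $1-C\eps^2$. Passing from integer to real arguments costs $1/b\le C\eps$. Lemma~\ref{lem:one}~a) transfers the bound from $\kappa^+$ to $\kappa$.
\end{proof}

\begin{lemma}\label{lem:loc}
Consider a sequence of models and historic data sets, with $K$ fixed, along which $\eps\to0$ and $\rho\nu\to0$. Fix $\Lambda\ge1$. Let $L=\lceil\Lambda/\nu^2\rceil$ and $e_\Lambda=\E\max_{0\le t\le\Lambda}(\sigma_1B(t)-t)$, where $B$ is a standard Wiener process. Then, uniformly in $k_0+L<n\le2a$,
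\[
P^*\Bigl(\max_{n-L\le k\le n}(M_k+\psi(k))>0\Bigr)=\Phi(u_n)+\frac{\varphi(x_n)\,e_\Lambda}{\nu\sqrt{v(a)}}+o(\eps).
\]
\end{lemma}

\begin{proof}
Write $W=W^{n-L}$ and $U=\max_{0\le j\le L}\{W_j-\psi(n)+\psi(n-L+j)\}$. Since $\psi$ increases on $[n-L,n]$, we have $W_L\le U\le\max_{j\le L}W_j$. Hence $\E^*|\nu U|^3=O(1)$.

Outside an event of probability $Ca^{-3}$, the maximum in the lemma equals $M_{n-L}+\psi(n)+U+O(\rho)$. Here $U$ is independent of $M_{n-L}$. By \eqref{BE}, the probability in the lemma is
\[
\E^*\Phi\Bigl(\frac{\psi(n)+U}{\sqrt{v(n-L)}}\Bigr)+O\Bigl(\frac\rho{\sqrt a}\Bigr)
=\Phi(u_n)+\frac{\varphi(u_n)\E^*U}{\sqrt{v(n)}}+O\Bigl(\frac\rho{\sqrt a}+\frac La\Bigr).
\]
We used $\sup_y|\Phi(ry)-\Phi(y)|\le r-1$ for $r\ge1$, followed by Taylor's formula. The remainder is $O(\rho\nu\eps+\Lambda\eps^2)=o(\eps)$.

By passing to subsequences it suffices to consider $|x_n|\to\infty$ and bounded $x_n$. In the first case both correction terms are $o(\eps)$. In the second case $u_n-x_n\to0$ and $v(n)/v(a)\to1$. Lemma~\ref{lem:geo}~b) also gives $\psi'/\nu\to1$ uniformly on $[n-L,n]$.

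The increments of $W$ are stationary because $n-L>k^*$. The process $\nu W_{\lfloor t/\nu^2\rfloor}/\sigma_1$ has asymptotically normal increments by Lemma~\ref{lem:coup}~c). They are independent in case (I) and asymptotically independent by mixing in case (M). The process is tight by Lemma~\ref{lem:coup}~b), so it converges weakly to $B$. By uniform integrability and time reversal,
\[
\nu\E^*U=\E\max_{0\le t\le\Lambda}\{\sigma_1B(t)-(\Lambda-t)\}+o(1)=e_\Lambda+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate} b)]
Here $\delta$ is bounded, so the upper bound follows from a). We claim that $d\ge\min(1,\eps)/C$. Otherwise there is a sequence of models and historic data sets with $d=o(\min(1,\eps))$, either in case (I), or in case (M) with $\delta\to0$.

Since $\kappa>k^*$, we have $d\ge\Psi(k^*)$. Hence $(a-k^*)/b\to\infty$. This implies $\eps\to0$ and $(a-k_0)/b\to\infty$. Since $\kappa$ takes no finite non-integer values,
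\[
2d\ge\Psi(\lfloor a\rfloor+1)-\Psi(\lfloor a\rfloor)\ge\nu^2\eps/C .
\]
Thus $\nu\to0$, and so $\rho\nu\to0$ in both cases.

Apply Lemma~\ref{lem:loc} with $\Lambda=1$ and $n=\lceil a\rceil$, which is admissible because $L=O(\eps b)$. Both $x_n$ and $u_n$ are $O(1/b)=o(\eps)$, and $e_1\ge1/C$. Therefore
\[
d\ge F(n)-\Psi(n)\ge\eps/C-o(\eps).
\]
This contradiction proves the claim.

If $\eps>\eps_0$, the claim already gives the lower bound. If $\eps\le\eps_0$, we use that every atom of $\kappa$ has mass at most $2d$. Lemma~\ref{lem:one}~b) then gives $\Phi(-z)\le2d+C\eps\le Cd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $A(x)$ be the claimed approximation without the remainder. By Lemma~\ref{lem:geo}~b), $|A(x)-\Phi(x)|\le C\eps(1+x^2)\varphi(x)$, and $A'$ is bounded. By Lemma~\ref{lem:one}~a) and $1/b=o(\eps)$, it suffices to prove that $F(n)-A(x_n)=o(\eps)$ uniformly over the integers $n$. For $n>3a/2$ both terms are $1+o(\eps)$.

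Fix $\Lambda\ge1$, let $L=\lceil\Lambda/\nu^2\rceil$, and let $k_0+L<n\le3a/2$. Then $F(n)$ exceeds the probability in Lemma~\ref{lem:loc} by a nonnegative amount that is at most the return probability in Lemma~\ref{lem:ret}. That lemma applies eventually, because $\rho\nu\to0$. Since $|F-\Psi|\le C\eta\le C\eps$, the amount is at most
\[
C\Lambda^{-3/2}(\eps+\Lambda\eps)+Ca^{-2}\le C\Lambda^{-1/2}\eps+o(\eps).
\]

Next we expand $\Phi(u_n)$. For $\gamma>0$, $g''(t)$ is proportional to $t^{\gamma-2}(m+t)^{-1-\gamma}$, so $g''(t)/g''(a)\to1$ as $t/a\to1$. For bounded $x_n$ we thus have
\[
\psi(n)=\nu bx_n-\tfrac12g''(a)b^2x_n^2(1+o(1)),\qquad v(n)=v(a)+\sigma_1^2bx_n .
\]
It follows that
\[
\Phi(u_n)=\Phi(x_n)-\frac{x_n^2\varphi(x_n)}{2\nu\sqrt{v(a)}}\Bigl\{\sigma_1^2+\frac{g''(a)v(a)}\nu\Bigr\}+o(\eps).
\]
By \eqref{ux} this also holds when $|x_n|\to\infty$, and hence uniformly. Together with Lemma~\ref{lem:loc} we obtain
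\begin{equation}\label{last}
|F(n)-A(x_n)|\le C\eps\bigl(\Lambda^{-1/2}+|e_\Lambda-\sigma_1^2/2|\bigr)+o(\eps).
\end{equation}

It remains to treat $n\le n_1=k_0+L+1$. By \eqref{left}, $x_{k_0}\to-\infty$, and a second use of \eqref{left} gives $\Psi(k_0)=o(\eps)$. As $x_{n_1}-x_{k_0}=O(\eps)$, we get $A(x_n)=o(\eps)$ uniformly in $n\le n_1$. Since $0\le F(n)\le F(n_1)$, the bound \eqref{last} extends to these $n$.

Finally, $\sup_{t\ge0}(\sigma_1B(t)-t)$ is exponentially distributed with mean $\sigma_1^2/2$. Hence $e_\Lambda\to\sigma_1^2/2$ as $\Lambda\to\infty$, uniformly for $1/K\le\sigma_1\le C$ by Brownian scaling. This proves the expansion. The last assertion follows from $\sup_x|1-x^2|\varphi(x)=\varphi(0)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:cons}}
\begin{proof}[Proof of Corollary~\ref{cor:as}]
We restore the hats. The long-run standard deviation is a seminorm, so $|\hat\sigma_i-\sigma_i|\le C\|\hat r_i\|_{L^p(Q_i)}$, with $p=2$ in case (I) and $p=4$ in case (M). The fourth moment bound used in Lemma~\ref{lem:coup} gives $\E\hat r_i(t)^4\le Cm^{-2}(H(t)+1)^4$. Integrating in $t$, with Minkowski's inequality for $p=2$, yields $\E|\hat\sigma_i-\sigma_i|^4\le Cm^{-2}$.

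By the Borel--Cantelli lemma, $\hat\sigma_i-\sigma_i\to0$ almost surely. After enlarging $K$, the same lemma and the hypotheses show that almost surely $\Omega_m^K$ occurs for all large $m$. In particular $\hat b/b\to1$.

By Lemma~\ref{lem:geo}~b) and d), almost surely $\nu\ge|\mu_1|/4$ eventually and $\eps\to0$. Hence $a\to\infty$ and $\rho|\mu_1|\eps\le4\rho/\sqrt a\to0$. By \eqref{gk}, $z\to\infty$. Theorem~\ref{thm:rate}~a) completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Anscombe} F.~J. Anscombe. Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48, 1952.
\bibitem{ADFS} A.~Aue, C.~Dienes, S.~Fremdt and J.~Steinebach. Reaction times of monitoring schemes for ARMA time series. \emph{Bernoulli} 21, 2015.
\bibitem{AH} A.~Aue and L.~Horv\'ath. Delay time in sequential detection of change. \emph{Statist. Probab. Lett.} 67, 2004.
\bibitem{Berbee} H.~C.~P. Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam, 1979.
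\bibitem{BHT1} B.~C. Boniece, L.~Horv\'ath and L.~Trapani. Sequential monitoring for distributional changepoints using degenerate $U$-statistics. arXiv:2510.22368, 2025.
\bibitem{BHT2} B.~C. Boniece, L.~Horv\'ath and L.~Trapani. Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422, 2026.
\bibitem{CGS} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{Chu} C.-S.~J. Chu, M.~Stinchcombe and H.~White. Monitoring structural change. \emph{Econometrica} 64, 1996.
\bibitem{Englund} G.~Englund. Remainder term estimate for the asymptotic normality of the number of renewals. \emph{J. Appl. Probab.} 17, 1980.
\bibitem{Fremdt} S.~Fremdt. Asymptotic distribution of the delay time in Page's sequential procedure. \emph{J. Statist. Plann. Inference} 145, 2014.
\bibitem{HHKS} L.~Horv\'ath, M.~Hu\v skov\'a, P.~Kokoszka and J.~Steinebach. Monitoring changes in linear models. \emph{J. Statist. Plann. Inference} 126, 2004.
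\bibitem{KS} C.~Kirch and C.~Stoehr. Asymptotic delay times of sequential tests based on $U$-statistics for early and late change points. arXiv:2003.08847, 2020.
\bibitem{KS0} C.~Kirch and C.~Stoehr. Sequential change point tests based on $U$-statistics. \emph{Scand. J. Stat.} 49, 2022.
\bibitem{Moricz} F.~M\'oricz. Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 35, 1976.
\bibitem{RR} Y.~Rinott and V.~Rotar. A multivariate CLT for local dependence with $n^{-1/2}\log n$ rate and applications to multivariate graph related statistics. \emph{J. Multivariate Anal.} 56, 1996.
\bibitem{RioL} E.~Rio. About the Lindeberg method for strongly mixing sequences. \emph{ESAIM Probab. Stat.} 1, 1997.
\bibitem{Rio} E.~Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem{Rogozin} B.~A. Rogozin. Speed of convergence of the distribution of the maximum of sums of independent random variables to a limit distribution. \emph{Theory Probab. Appl.} 11, 1966.
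\bibitem{WK} M.~Woodroofe and R.~Keener. Asymptotic expansions in boundary crossing problems. \emph{Ann. Probab.} 15, 1987.
\end{thebibliography}
\end{document}
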